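# Dimension-Free Convergence of Rotation-based Matrix Optimizers: Three Rotations Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-based optimizers such as SOAP and SPlus apply a coordinate-wise update to a rotated momentum $P^\top MQ$. Their known convergence rates hold for arbitrary rotations and grow with the size of the matrix. In this work, we ask how many fixed rotations are needed to remove this growth. We consider SPlus without truncation and SOAP with a stabilizer at the scale of the per-entry noise. For an $m\times n$ parameter, the best dimension factor in the Frobenius-norm rate is $\Theta(\sqrt{mn})$ with one rotation, $\Theta(\sqrt{\min\{m,n\}})$ with two, and $\Theta(1)$ with three. Cycling through three data-independent rotations therefore attains the optimal rate of stochastic nonconvex optimization. We also determine the best factor, up to constants, for every tensor shape and every number of rotations. A dimension-free rate for tensors of order $p$ takes exactly $p+1$ rotations, whereas tensorizing Kashin's theorem uses $2^p$. Technically, we prove an uncertainty principle for Kronecker products by rotating each new mode through a small angle.

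## 1 Introduction

Several recent optimizers for large language models change the basis of each weight matrix before taking a coordinate-wise step. SOAP (Vyas et al., 2025) runs Adam in the eigenbasis of Shampoo's preconditioners, SPlus (Frans et al., 2025) takes signs in that basis, and Conda (Wang et al., 2025) uses singular vectors of the momentum. Gong et al. (2026) treat the rotation itself as a design choice. In all these methods a rotation acts separately on rows and columns, because a general orthogonal map on $\mathbb R^{mn}$ is too large to store.

Sun, Li and Lin (2026) analyzed this family with arbitrary rotations. They obtained a nuclear-norm rate with the factor $\sqrt{m+n}$, provided that the normalizer is bounded below by a multiple of $\sigma/\sqrt{m+n}$, where $\sigma^2$ is the noise variance. This condition excludes the sign update of SPlus. For SOAP with a stabilizer equal to the per-entry variance $\sigma^2/(mn)$, their factor becomes $\sqrt{mn}$. Their bound is the same whether the rotation changes at every step or never changes, which leads to the following question.

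*Can changing the rotation improve the worst-case rate, and how many different rotations does it take?*

### 1.1 Contributions

1. We construct three rotations, depending only on $m$ and $n$, such that SOAP and untruncated SPlus cycling through them satisfy
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X_k)\|_F\le \mathcal O\left(\max\left\{\sqrt[4]{\frac{\sigma^2L\Delta}{K}},\sqrt{\frac{L\Delta}{K}}\right\}\right)
$$
with a universal constant. In the nuclear norm, the factor improves from $\sqrt{m+n}$ to $\sqrt{\min\{m,n\}}$. At the same time, SOAP needs only the per-entry stabilizer, SPlus needs no truncation, and the averaged output of SPlus is covered.

2. We prove that two rotations do not suffice, however they are chosen and scheduled. The best dimension factor of a fixed family is a geometric quantity that we call its distortion.

3. We find the smallest distortion of $S$ rotations for every tensor shape. For an $n\times\cdots\times n$ tensor of order $p$, it is $\Theta(n^{\lfloor p/S\rfloor/2})$. The case $p=1$, $S=2$ is Kashin's theorem.

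### 1.2 Problem Settings, Notations, and Assumptions

We minimize a possibly nonconvex function $f$ over $\mathbb R^{m\times n}$ using stochastic gradients $G_k$. Let $\Delta>0$ be an upper bound on $f(X_1)-\inf f$, and let $\mathcal F_k$ be the history through iteration $k$. We write $d=mn$ and $[S]=\{1,\dots,S\}$. The Frobenius, spectral, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_1$. An unadorned $\|\cdot\|$ is either the Frobenius or the nuclear norm. Squares, roots, absolute values and quotients of matrices are entrywise, with $0/0=0$. The matrix $A_\Omega$ keeps the entries of $A$ in $\Omega$ and sets the others to zero, and $\Pi_J$ is the coordinate projection onto $J$.

**Assumption 1** (Smoothness). $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$ for all $X,Y$.

**Assumption 2** (Unbiasedness). $\mathbb E[G_k\mid\mathcal F_{k-1}]=\nabla f(X_k)$.

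**Assumption 3** (Bounded variance). $\mathbb E[\|G_k-\nabla f(X_k)\|_F^2\mid\mathcal F_{k-1}]\le\sigma^2$.

For a horizon $K$, put
$$
\hat\sigma^2=\max\Big\{\sigma^2,\frac{L\Delta}{K}\Big\},\qquad a=\sqrt{\frac{L\Delta}{K\hat\sigma^2}}\in(0,1],\qquad \rho=\sqrt[4]{\frac{\hat\sigma^2L\Delta}{K}}.
$$
We often use the identities
$$
\rho^2=a\hat\sigma^2=\frac{L\Delta}{aK}.\tag{1}
$$
The quantity $\rho$ is the optimal dimension-free rate in the Frobenius norm (Arjevani et al., 2023).

### 1.3 Related Work

The closest optimization results are those of Sun, Li and Lin (2026) and the earlier note of Li and Lin (2026). Both build on the analysis of AdamW by Li, Dong and Lin (2025). The note bounds the $\ell_1$ norm of the rotated gradient and observes that the rotations cannot be dropped from that bound. We show that they can be dropped, with no loss in the dimension, when three suitable rotations are used in turn. The dependence of sign descent on its basis was studied by Balles et al. (2020). Random rotations and Kashin representations are also used to compress vectors in distributed learning (Vargaftik et al., 2021; Safaryan et al., 2022).

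The closest geometric result is the theorem of Kashin (1977). It gives two orthonormal bases of $\mathbb R^n$ such that every unit vector has $\ell_1$ norm $\Omega(\sqrt n)$ in one of them. This property tensorizes (Indyk and Szarek, 2010, Proposition 1), which yields four product bases for matrices and $2^p$ for tensors of order $p$. To our knowledge, the smallest possible number has not been determined before. Our formulation as an uncertainty principle follows Lyubarskii and Vershynin (2010). Separating heavy from light rows and columns is a familiar step in the study of product codes (Dinur et al., 2006).

## 2 Rotation-based Optimizers with Finitely Many Rotations

A *rotation* is a map $\mathcal R(A)=P^\top AQ$ with $P$ and $Q$ orthogonal. We fix a family $\mathcal R_1,\dots,\mathcal R_S$ before seeing the objective. Algorithm 1 is the framework of Sun, Li and Lin (2026) with rotations drawn from this family. It keeps a single second-moment buffer, which is left unchanged when the rotation switches.

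> **Algorithm 1** (SOAP and SPlus with a fixed family of rotations)
>
> Hyperparameters: $\eta>0$ and $\theta\in[0,1)$; for SOAP, also $\beta\in[0,1)$ and $\varepsilon\ge0$.
>
> Initialize $X_1$ and $M_0=V_0=0$. For $k=1,\dots,K$:
>
> 1. Query $G_k$ at $X_k$ and set $M_k=\theta M_{k-1}+(1-\theta)G_k$.
> 2. Choose an index $s_k\in[S]$.
> 3. For SOAP, set $V_k=\beta V_{k-1}+(1-\beta)\mathcal R_{s_k}(G_k)^2$ and $D_k=\sqrt{V_k+\varepsilon}$. For SPlus, set $D_k=|\mathcal R_{s_k}(M_k)|$.
> 4. Set $X_{k+1}=X_k-\eta\,\mathcal R_{s_k}^{-1}\big(\mathcal R_{s_k}(M_k)/D_k\big)$.

The *cyclic schedule* uses $\mathcal R_1,\dots,\mathcal R_S$ in turn, holds each for $T$ steps, and repeats. With this schedule we assume that $ST$ divides $K$.

**Definition 1** (Distortion). Let $\|A\|_{(s)}=\|\mathcal R_s(A)\|_1/\sqrt d$. The distortion of the family is
$$
\kappa=\max_{A\ne0}\frac{\|A\|}{\max_{s}\|A\|_{(s)}}.
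$$
We write $\kappa_F$ or $\kappa_*$ to specify the norm in the numerator.

By the Cauchy–Schwarz inequality,
$$
\|A\|_{(s)}\le\|A\|_F\le\|A\|\le\kappa\max_t\|A\|_{(t)}.\tag{2}
$$
Thus $\kappa_F$ is bounded exactly when no matrix is nearly sparse under all the rotations at once. Table 1 summarizes the results of Section 3.

| Number of rotations | Frobenius norm | Nuclear norm |
|---|---|---|
| $1$ | $\Theta(\sqrt{mn})$ | $\Theta(\sqrt{mn})$ |
| $2$ | $\Theta(\sqrt{\min\{m,n\}})$ | $\Theta(\sqrt{\min\{m,n\}})$ |
| $\ge3$ | $\Theta(1)$ | $\Theta(\sqrt{\min\{m,n\}})$ |

*Table 1. The smallest $C$ for which some family and tuning guarantee $\frac1K\sum_k\mathbb E\|\nabla f(X_k)\|\le C\rho$ at every noise level. Here $S$ is constant. For SOAP, $\beta$ is constant and $\varepsilon\le\hat\sigma^2/(mn)$.*

For a parameter of shape $n_1\times\cdots\times n_p$, a rotation multiplies each mode by an orthogonal matrix, and $d=n_1\cdots n_p$. Algorithm 1, Definition 1, Lemma 2 and Theorems 2–4 then apply unchanged in the Frobenius norm.

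## 3 Convergence Analysis

### 3.1 The Smallest Distortion of $S$ Rotations

Distribute the modes among $S$ groups so that the smallest product of sizes is as large as possible, and denote this product by
$$
N_S=\max_{\pi:[p]\to[S]}\ \min_{s\in[S]}\ \prod_{i:\,\pi(i)=s}n_i .
$$
An empty product equals $1$. Our main result is the following.

**Theorem 1.** *For all $p,S\ge1$ there is a constant $C_{p,S}$ such that, for every shape $n_1\times\cdots\times n_p$, the smallest distortion of a family of $S$ rotations satisfies*
$$
\sqrt{N_S}\le\min\kappa_F\le C_{p,S}\sqrt{N_S}.
$$

We have $N_S=1$ when $S\ge p+1$, and $N_S\ge\min_in_i$ when $S\le p$. So $p+1$ rotations are necessary and sufficient for a distortion that is bounded over all shapes of order $p$.

**Corollary 1.** *For $m\times n$ matrices, the smallest values of $\kappa_F$ and $\kappa_*$ have the orders listed in Table 1.*

The lower bound in Theorem 1 comes from a rank-one tensor whose $i$-th factor is a basis vector of rotation $\pi(i)$. The upper bound says that, for well-chosen rotations, no tensor of any rank is much worse. It follows from an uncertainty principle.

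Call a tuple $(\omega_1,\dots,\omega_S)$ of nonnegative numbers *$\alpha$-admissible* if for every map $\pi:[p]\to[S]$ there is an $s$ with
$$
\omega_s\le\alpha\prod_{i:\,\pi(i)\ne s}n_i.\tag{3}
$$

**Lemma 1.** *For all $p\ge0$ and $S\ge1$ there are $\alpha,c\in(0,1]$ with the following property. Every shape of order $p$ admits rotations $\mathcal R_1,\dots,\mathcal R_S$ such that*
$$
\sum_{s=1}^S\big\|\mathcal R_s(A)_{\Omega_s^c}\big\|_F^2\ge c^2\|A\|_F^2
$$
*for all tensors $A$ and all index sets for which $(|\Omega_1|,\dots,|\Omega_S|)$ is $\alpha$-admissible.*

**Design of the Rotations.** Choosing good bases for rows and columns separately is not enough. If $m=n$ and $P_s=Q_s$, then $A=I$ stays diagonal under every rotation, so $\kappa_F\ge\sqrt n$ for any $S$. We rule out such coincidences by rotating the modes through angles of different sizes. Given the $P_s$, we take each $Q_s$ to be a random rotation through a small constant angle.

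Suppose that $P_s^\top AQ_s$ is concentrated on $\Omega_s$ for every $s$. On columns that meet the sets $\Omega_s$ in few entries, the small angle lets us replace every $Q_s$ by $Q_1$, and the property of the $P_s$ shows that these columns are small. Few columns remain, and on them the $Q_s$ are linearly independent in a robust sense. A dual basis then lets us examine one $Q_t$ at a time, at the price of a weaker sparsity bound for rotation $t$. This is why each mode costs one rotation. Appendix A gives the proof.

### 3.2 Removing the Rotations from the Bound

The gradient changes little during one cycle, so it is measured in all $S$ rotated norms. The next lemma makes this precise.

**Lemma 2.** *Under Assumption 1, every trajectory of the cyclic schedule satisfies*
$$
\sum_{k=1}^K\|\nabla f(X_k)\|\le S\kappa\left(\sum_{k=1}^K\|\nabla f(X_k)\|_{(s_k)}+LT\sum_{k=1}^K\|X_{k+1}-X_k\|_F\right).
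$$

It remains to bound the two sums by $\mathcal O(K\rho)$ for each algorithm. This uses known techniques and is done in Appendix B.

### 3.3 SOAP

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Take $1-\theta=a$, $\beta\in[0,1)$, $\varepsilon=\hat\sigma^2/d$ and $\eta=\sqrt{\Delta/(4LKd)}$. Then SOAP with the cyclic schedule and $1\le T\le1/a$ satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X_k)\|\le18S\kappa\rho .
$$

With the three rotations of Theorem 1, the right-hand side is $\mathcal O(\rho)$ in the Frobenius norm. For fixed $\sigma>0$ the holding time may be of order $\sqrt K$, so $\mathcal O(\sqrt K)$ switches suffice.

### 3.4 SPlus

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Take $1-\theta=a$ and $\eta=\Delta/(K\rho\sqrt d)$. Then untruncated SPlus with the cyclic schedule and $1\le T\le1/a$ satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X_k)\|\le10S\kappa\rho .
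$$
*For every $\mu\in[a,1]$, the averaged outputs $\bar X_1=X_1$, $\bar X_{k+1}=(1-\mu)\bar X_k+\mu X_{k+1}$ satisfy the same bound with $11$ in place of $10$.*

**Remark 1.** Precomposing all members of a family with one rotation preserves $\kappa$, and our proofs use the family only within a cycle. Hence one member may be any prescribed rotation, such as Shampoo's eigenbasis refreshed at the start of each cycle. The other two are then fixed offsets from it.

### 3.5 Lower Bounds

**Theorem 4.** *Fix $L,\Delta>0$ and any family of $S$ rotations. Let $s_k$ be any function of $G_1,\dots,G_k$. In each case below, there is an instance satisfying Assumptions 1–3, with initial gap at most $\Delta$, on which the stated bound holds for every $k\le K$.*

*(a) Let $\sigma=0$ and $K\ge2\kappa^2$. For every $\eta$ and $\theta$, SOAP with $\varepsilon\le\hat\sigma^2/d$ satisfies*
$$
\|\nabla f(X_k)\|\ge\frac{\sqrt{1-\beta}}{192S^3}\,\kappa\rho .
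$$
*The same holds for SPlus with $\beta$ read as $0$.*

*(b) Let $\sigma>0$. For every $\eta$ and $\theta$, SPlus satisfies*
$$
\mathbb E\|\nabla f(X_k)\|\ge c_S\min\big\{\kappa\sigma\sqrt{1-\theta},\sqrt{L\Delta}\big\},
$$
*where $c_S>0$ depends only on $S$.*

*(c) Let $\sigma>0$ and $\kappa_F\sqrt{1-\beta}\ge8$, and let $K$ be large enough. SOAP with the parameters of Theorem 2 satisfies*
$$
\mathbb E\|\nabla f(X_k)\|_F\ge\tfrac16(1-\beta)^{1/4}\sqrt{\kappa_F}\,\rho .
$$

Part (a), Theorems 2–3 and Corollary 1 together prove Table 1. Parts (b) and (c) show that the third rotation is still needed when noise dominates. In particular, for large $K$ and any $1-\theta\ge a$, part (b) gives $\Omega(\kappa\rho)$, which matches Theorem 3. Some restriction on $\varepsilon$ is needed, since a very large stabilizer turns SOAP into momentum SGD.

The usual eigenbasis can be as bad as a single rotation. For $m=n$, the original SOAP and SPlus can incur the factor $\Omega(n)$ under a natural tie-breaking rule (Remark 2 in Appendix C).

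## 4 Conclusion

We determined how the worst-case rate of SOAP and SPlus depends on the number of fixed rotations available to them. Three rotations remove the dimension dependence for matrices, and two do not. For tensors, the best factor is given by a max-min partition of the modes, and the threshold is one more than the order.

**Limitations.** The rotations come from a probabilistic construction, and the constants $C_{p,S}$ are very large. The results therefore describe growth with the dimension and do not predict a speedup at practical sizes. The rate attained equals that of SGD, which is optimal under our assumptions, and the tuning uses $L$, $\sigma$ and $\Delta$. The lower bound for all step sizes and momenta uses a noiseless instance. With noise, we obtain a matching bound for SPlus only when $1-\theta\ge a$, and for SOAP a gap between $\sqrt{\kappa_F}$ and $\kappa_F$ remains.

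## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- L. Balles, F. Pedregosa, N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- I. Dinur, M. Sudan, A. Wigderson. Robust local testability of tensor products of LDPC codes. *RANDOM*, 2006.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- K. Frans, S. Levine, P. Abbeel. A stable whitening optimizer for efficient neural network training. *NeurIPS*, 2025.
- W. Gong et al. ARO: A new lens on matrix optimization for large models. arXiv:2602.09006, 2026.
- P. Indyk, S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. arXiv:1001.0041, 2010.
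- R. Jiang, D. Maladkar, A. Mokhtari. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592, 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- B. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.
- J. Kim, C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
- H. Li, Y. Dong, Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. *NeurIPS*, 2025.
- H. Li, Z. Lin. Convergence rate analysis of SOAP with arbitrary orthogonal projection matrices. arXiv:2604.21616, 2026.
- Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
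- M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 2022.
- Y. Sun, H. Li, Z. Lin. Convergence of rotation-based matrix optimizers: A unified analysis of SOAP, Conda, and SPlus. arXiv:2609.24522, 2026.
- S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.
- N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. *ICLR*, 2025.
- J. Wang et al. Conda: Column-normalized Adam for training large language models faster. arXiv:2509.24218, 2025.

## A Proofs for the Rotation Families

We use concentration on the rotation group (Meckes, 2019, Theorem 5.17). Let $U,U'$ be independent and Haar distributed on $SO(n)$. If $F(U,U')$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then
$$
\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\left(-\frac{(n-2)t^2}{24\Lambda^2}\right).\tag{4}
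$$

**Lemma 3.** *For all $S\ge1$ and $\phi,\tau\in(0,1]$ there is $\nu\in(0,1/4]$ with the following property. For every $n$ there are orthogonal $Q_1,\dots,Q_S\in\mathbb R^{n\times n}$ and $\gamma\in[0,1-\phi^2/4]$ such that $\|Q_s-I\|_{op}\le\phi$ for all $s$, and*
$$
\big\|\Pi_{J'}(Q_s^\top Q_t-\gamma I)\Pi_J\big\|_{op}\le\tau\qquad\text{whenever } s\ne t \text{ and } |J|,|J'|\le\nu n.\tag{5}
$$

*Proof.* Choose $\nu\le1/4$ so small that $\nu\log\big(2S^2(9e/\nu)^2\big)<\tau^2/1536$. If $\nu n<1$, then $J$ and $J'$ are empty, and we take $Q_s=I$ and $\gamma=0$. So assume $\nu n\ge1$, which gives $n\ge4$.

Let $R$ be block diagonal with $\lfloor n/2\rfloor$ planar rotations through the angle $\phi$, and one entry $1$ if $n$ is odd. Set $Q_s=U_sRU_s^\top$ with independent Haar matrices $U_s\in SO(n)$. Then $\|Q_s-I\|_{op}=2\sin(\phi/2)\le\phi$.

The mean of $Q_s$ commutes with $SO(n)$, so it equals $\gamma_0I$ with $\gamma_0=\operatorname{tr}R/n\in[0,1]$. Put $\gamma=\gamma_0^2$. Then $\mathbb E[Q_s^\top Q_t]=\gamma I$ for $s\ne t$, and
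$$
1-\gamma\ge1-\gamma_0\ge\tfrac45(1-\cos\phi)\ge\phi^2/4 .
$$

For unit vectors $x,y$, the function $x^\top Q_s^\top Q_ty$ of $(U_s,U_t)$ is $\sqrt8$-Lipschitz. By (4), it differs from $\gamma x^\top y$ by more than $\tau/2$ with probability at most $2e^{-n\tau^2/1536}$.

For each coordinate set of size $\lfloor\nu n\rfloor$, take a $1/4$-net of its unit sphere with at most $9^{\lfloor\nu n\rfloor}$ points. These nets contain at most $(9e/\nu)^{\nu n}$ points in total. An operator norm is at most twice the maximum of its bilinear form over a pair of $1/4$-nets. Hence (5) fails with probability at most $2S^2(9e/\nu)^{2\nu n}e^{-n\tau^2/1536}$. This is below $1$ by the choice of $\nu$ and because $\nu n\ge1$. ∎

**Proof of Lemma 1.** We fix $S$ and use induction on $p$. For $p=0$ the tensor is a scalar. With $\alpha=1/2$, condition (3) forces some $\Omega_s$ to be empty, so $c=1$ works.

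Suppose that the lemma holds for order $p-1$ with constants $\alpha,c$. Unfold $A$ into an $m\times n$ matrix, where $m=n_1\cdots n_{p-1}$ and $n=n_p$. Let $P_1^\top,\dots,P_S^\top$ be the Kronecker products that represent the rotations for the first $p-1$ modes. Apply Lemma 3 with
$$
\phi=\frac{c}{8\sqrt S},\qquad\tau=\frac{c\phi^2}{32S^{3/2}},
$$
and define $\mathcal R_s(A)=P_s^\top AQ_s$. We prove the lemma for order $p$ with $\alpha'=\alpha\nu/S$ and $c'=c\phi^2/(18S)$. These constants do not depend on the shape.

Let the sizes $\omega_s=|\Omega_s|$ be $\alpha'$-admissible, and write
$$
Y_s=P_s^\top AQ_s,\qquad E^2=\sum_s\|(Y_s)_{\Omega_s^c}\|_F^2,\qquad\omega_s'=\frac{S\omega_s}{\nu n}.
$$

*Step 1: admissibility in order $p-1$.* For each $t\in[S]$, the tuple
$$
(\omega_1',\dots,\omega_{t-1}',\ n\omega_t',\ \omega_{t+1}',\dots,\omega_S')\tag{6}
$$
is $\alpha$-admissible for $n_1\times\cdots\times n_{p-1}$. To see this, extend a given map $\pi:[p-1]\to[S]$ by $\pi(p)=t$, and take the index $s$ supplied by (3) for $\alpha'$. Write $B=\prod_{i<p,\,\pi(i)\ne s}n_i$. If $s\ne t$, then $\omega_s\le\alpha'nB$, so $\omega_s'\le\alpha B$. If $s=t$, then $\omega_t\le\alpha'B$, so $n\omega_t'\le\alpha B$. Every entrywise smaller tuple is admissible as well, including $(\omega_1',\dots,\omega_S')$.

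*Step 2: light columns.* Let $J$ be the set of columns that contain more than $\omega_s'$ elements of $\Omega_s$ for some $s$. Each $s$ contributes at most $\nu n/S$ columns, so $|J|\le\nu n$.

For $j\notin J$, apply the induction hypothesis to column $j$ of $AQ_1$ with the sets $\{i:(i,j)\in\Omega_s\}$. Sum over $j$ and use $\|Q_1-Q_s\|_{op}\le2\phi$ to obtain
$$
c\|AQ_1\Pi_{J^c}\|_F\le\Big(\sum_s\|(P_s^\top AQ_1)_{\Omega_s^c}\|_F^2\Big)^{1/2}\le E+2\phi\sqrt S\|A\|_F .
$$
By the choice of $\phi$,
$$
\|AQ_1\Pi_{J^c}\|_F\le\frac Ec+\frac14\|A\|_F.\tag{7}
$$

*Step 3: a dual basis.* Put $\lambda=\gamma/(1+(S-1)\gamma)\le1/S$ and
$$
W_t=\Big(Q_t-\lambda\sum_{u=1}^SQ_u\Big)\Pi_J,\qquad\text{so that }\|W_t\|_{op}\le2 .
$$
For $s\ne t$, the choice of $\lambda$ gives
$$
Q_s^\top W_t=\Big[(Q_s^\top Q_t-\gamma I)-\lambda\sum_{u\ne s}(Q_s^\top Q_u-\gamma I)\Big]\Pi_J .
$$
Therefore (5) implies
$$
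\|\Pi_{J'}Q_s^\top W_t\|_{op}\le2\tau\qquad\text{for } s\ne t \text{ and } |J'|\le\nu n.\tag{8}
$$
Also $\sum_tW_t=(1-S\lambda)\sum_uQ_u\Pi_J$ and $\lambda/(1-S\lambda)=\gamma/(1-\gamma)$, so
$$
Q_1\Pi_J=W_1+\frac{\gamma}{1-\gamma}\sum_{t=1}^SW_t.\tag{9}
$$

*Step 4: heavy columns.* Fix $t$. For $s\ne t$, let $I_s$ be the set of rows that contain more than $\nu n$ elements of $\Omega_s$. Let $I_t$ be the set of all rows that meet $\Omega_t$. Then $|I_s|\le\omega_s/(\nu n)\le\omega_s'$ for $s\ne t$, and $|I_t|\le\omega_t\le n\omega_t'$. By (6), these sizes are $\alpha$-admissible.

Let $y$ be a row of $Y_s$ with index outside $I_s$. Split it as $y=y^{\rm in}+y^{\rm out}$ according to membership in $\Omega_s$. If $s=t$, then $y^{\rm in}=0$. If $s\ne t$, then $y^{\rm in}$ has at most $\nu n$ nonzero entries, and (8) applies. In both cases,
$$
\|yQ_s^\top W_t\|_2\le2\|y^{\rm out}\|_2+2\tau\|y\|_2 .
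$$
The vectors $yQ_s^\top W_t$ are exactly the rows of $P_s^\top AW_t$ outside $I_s$. Applying the induction hypothesis to each column of $AW_t$ with the sets $I_1,\dots,I_S$ therefore gives
$$
c\|AW_t\|_F\le2E+2\tau\sqrt S\|A\|_F .
$$
This holds for every $t$. The coefficients in (9) sum to at most $S/(1-\gamma)\le4S/\phi^2$. Hence
$$
\|AQ_1\Pi_J\|_F\le\frac{8S}{c\phi^2}\big(E+\tau\sqrt S\|A\|_F\big)=\frac{8S}{c\phi^2}E+\frac14\|A\|_F.\tag{10}
$$

Adding (7) and (10) yields $\|A\|_F\le\frac{9S}{c\phi^2}E+\frac12\|A\|_F$, that is, $E\ge c'\|A\|_F$. ∎

**Proof of Theorem 1.** For the lower bound, suppose that $\mathcal R_s$ multiplies mode $i$ by $O_{s,i}$. Let $\pi$ attain $N_S$, and set $A=\bigotimes_iO_{\pi(i),i}^\top e_1$. Then $\mathcal R_s(A)$ is a unit rank-one tensor whose $i$-th factor is $e_1$ whenever $\pi(i)=s$. It has at most $d/N_S$ nonzero entries. Thus $\|A\|_{(s)}\le N_S^{-1/2}$ for every $s$.

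For the upper bound, take the family of Lemma 1 and put $\omega=\alpha d/N_S$. Every $\pi$ has an $s$ with $\prod_{\pi(i)=s}n_i\le N_S$, so the constant tuple $(\omega,\dots,\omega)$ is $\alpha$-admissible. Given $A$, let $\Omega_s$ index the $\lfloor\omega\rfloor$ entries of $\mathcal R_s(A)$ with the largest magnitudes. Every other entry has magnitude at most $\|\mathcal R_s(A)\|_1/\omega$. Hence
$$
c^2\|A\|_F^2\le\sum_s\frac{\|\mathcal R_s(A)\|_1^2}{\omega}\le\frac{SN_S}{\alpha}\max_s\|A\|_{(s)}^2 .
$$
This proves the theorem with $C_{p,S}=\sqrt{S/\alpha}\,/c$. ∎

**Proof of Corollary 1.** For matrices, $N_1=mn$, $N_2=\min\{m,n\}$ and $N_3=1$, and adding rotations cannot increase the distortion. This gives the Frobenius column.

For one rotation, $\kappa_*=\sqrt{mn}$, since $\|A\|_*\le\|A\|_1$ with equality when $A$ has a single nonzero entry. For any family, (2) gives $\kappa_*\ge\max_A\|A\|_*/\|A\|_F=\sqrt{\min\{m,n\}}$. Finally, assume $m\ge n$ by symmetry. Take $P_1,P_2$ from Theorem 1 with $p=1$, and let $Q_1=Q_2=I$. Then
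$$
\|A\|_*\le\sum_j\|A_{:,j}\|_2\le\frac{C_{1,2}}{\sqrt m}\big(\|P_1^\top A\|_1+\|P_2^\top A\|_1\big)\le2C_{1,2}\sqrt n\max_s\|A\|_{(s)},
$$
which completes the nuclear column. ∎

## B Proofs for SOAP and SPlus

**Proof of Lemma 2.** Let $\mathcal C$ be the set of $ST$ iterations in one cycle, and put $\ell=\sum_{j\in\mathcal C}\|X_{j+1}-X_j\|_F$. For $k,j\in\mathcal C$ and any $s$, smoothness and (2) give
$$
\|\nabla f(X_k)\|_{(s)}\le\|\nabla f(X_j)\|_{(s)}+L\ell .
$$
Choose $s$ to maximize the left side, and average over the $T$ indices $j\in\mathcal C$ with $s_j=s$. By (2),
$$
\|\nabla f(X_k)\|\le\kappa\Big(\frac1T\sum_{j\in\mathcal C}\|\nabla f(X_j)\|_{(s_j)}+L\ell\Big).
$$
Summing over $k\in\mathcal C$ and then over cycles proves the lemma. ∎

In the next two proofs, write $E_k=M_k-\nabla f(X_k)$ and $\Gamma_k=G_k-\nabla f(X_k)$. Then
$$
E_1=-\theta\nabla f(X_1)+a\Gamma_1,\qquad E_k=\theta\big(E_{k-1}-\nabla f(X_k)+\nabla f(X_{k-1})\big)+a\Gamma_k\quad(k\ge2).\tag{11}
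$$
Smoothness also gives $\|\nabla f(X_1)\|_F^2\le2L\Delta$.

The next proof adapts Lemmas 1 and 3 of Sun, Li and Lin (2026). We apply their normalizer recursion entry by entry, and we also keep a bound on the path length.

**Proof of Theorem 2.** Put $\delta=\sqrt\varepsilon$, so that $\eta=a\delta/(2L)$ and $D_k\ge\delta$. Define
$$
\mathcal G=\sum_k\mathbb E\Big\|\frac{\mathcal R_{s_k}(\nabla f(X_k))}{\sqrt{D_k}}\Big\|_F^2,\qquad
\mathcal M=\sum_k\mathbb E\Big\|\frac{\mathcal R_{s_k}(M_k)}{\sqrt{D_k}}\Big\|_F^2,\qquad
\mathcal E=\sum_k\mathbb E\|E_k\|_F^2 .
$$
These are finite because, by induction, all iterates have finite second moments. Moreover,
$$
\sum_k\mathbb E\|X_{k+1}-X_k\|_F^2\le\eta^2\mathcal M/\delta.\tag{12}
$$

Sum the descent inequality, using $-2\langle x,y\rangle=\|x-y\|_F^2-\|x\|_F^2-\|y\|_F^2$, (12) and $\eta\le\delta/(2L)$. This gives $-\Delta\le-\frac\eta2\mathcal G-\frac\eta4\mathcal M+\frac{\eta}{2\delta}\mathcal E$. By (1),
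$$
2\mathcal G+\mathcal M\le(8K\rho^2+2\mathcal E)/\delta .
$$

From (11) and Young's inequality, $\mathbb E\|E_1\|_F^2\le2L\Delta+a^2\sigma^2$ and
$$
\mathbb E\|E_k\|_F^2\le\theta\,\mathbb E\|E_{k-1}\|_F^2+\frac{L^2}{a}\mathbb E\|X_k-X_{k-1}\|_F^2+a^2\sigma^2 .
$$
Summing and using (1) and (12) gives $\mathcal E\le3K\rho^2+\delta\mathcal M/4$. Combining the two estimates,
$$
\mathcal G\le7K\rho^2/\delta,\qquad\mathcal M\le28K\rho^2/\delta.\tag{13}
$$
By (12), the Cauchy–Schwarz inequality and $T\le1/a$,
$$
LT\sum_k\mathbb E\|X_{k+1}-X_k\|_F\le\sqrt7K\rho.\tag{14}
$$

Next we bound the normalizers. Fix one entry, and let $g_k$, $z_k$ and $\delta_k$ be that entry of $\mathcal R_{s_k}(\nabla f(X_k))$, $\mathcal R_{s_k}(\Gamma_k)$ and $D_k$. Define positive numbers $u_k,w_k$ by
$$
u_k^2=\varepsilon+2(1-\beta)\sum_{t\le k}\beta^{k-t}z_t^2,\qquad w_k^2=u_k^2+2(1-\beta)\sum_{t\le k}\beta^{k-t}g_t^2 .
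$$
Then $\delta_k\le w_k$ and $w_k+u_k\ge\sqrt\beta\,(w_{k-1}+u_{k-1})$. Dividing the recursion for $w_k^2-u_k^2$ by $w_k+u_k$ yields
$$
w_k-u_k\le\sqrt\beta\,(w_{k-1}-u_{k-1})+2(1-\beta)g_k^2/\delta_k .
$$
Since $w_0=u_0$, it follows that $\sum_k\delta_k\le\sum_ku_k+4\sum_kg_k^2/\delta_k$.

The sum of $\mathbb Eu_k^2$ over all entries is at most $d\varepsilon+2\sigma^2\le3\hat\sigma^2$. By (13) and $\rho\le\hat\sigma$,
$$
\sum_k\mathbb E\|D_k\|_1\le K\sqrt{3d}\,\hat\sigma+4\mathcal G\le30K\sqrt d\,\hat\sigma .
$$
The Cauchy–Schwarz inequality now gives
$$
\sum_k\mathbb E\|\nabla f(X_k)\|_{(s_k)}\le\Big(\frac{\mathcal G}{d}\sum_k\mathbb E\|D_k\|_1\Big)^{1/2}\le\sqrt{210}\,K\rho .
$$
Insert this and (14) into Lemma 2, and note that $\sqrt{210}+\sqrt7<18$. ∎

The next proof follows the momentum analysis of Cutkosky and Mehta (2020).

**Proof of Theorem 3.** Every step has Frobenius norm at most $h=\eta\sqrt d$. By (1), $\Delta/(Kh)=Lh/a=\rho$. Unrolling (11), and using that the $\Gamma_k$ are martingale differences, we get
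$$
\mathbb E\|E_k\|_F\le\theta^k\sqrt{2L\Delta}+\sigma\sqrt a+Lh/a .
$$
Also $\frac1K\sum_k\theta^k\le\min\{1,1/(aK)\}\le(aK)^{-1/2}$. Hence $\frac1K\sum_k\mathbb E\|E_k\|_F\le(2+\sqrt2)\rho$.

The scalar inequality $x\operatorname{sign}(y)\ge|x|-2|x-y|$ and (2) give
$$
f(X_{k+1})\le f(X_k)-h\|\nabla f(X_k)\|_{(s_k)}+2h\|E_k\|_F+Lh^2/2 .
$$
Therefore
$$
\frac1K\sum_k\mathbb E\|\nabla f(X_k)\|_{(s_k)}\le\rho+2(2+\sqrt2)\rho+\rho/2\le9\rho .
$$
Since $LTh\le\rho$, Lemma 2 proves the first claim.

For the averages, $\|\bar X_{k+1}-X_{k+1}\|_F\le(1-\mu)(\|\bar X_k-X_k\|_F+h)$, so $\|\bar X_k-X_k\|_F\le h/\mu$. By (2), $\|\nabla f(\bar X_k)-\nabla f(X_k)\|\le\kappa Lh/\mu\le\kappa\rho$. ∎

## C Proofs for the Lower Bounds

We translate so that $X_1=0$, and prepare three objects.

First, choose $H$ with $\max_s\|H\|_{(s)}=1$ and $\|H\|=\kappa$. The optimizer moves slowly along this direction under every rotation.

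Second, there is a matrix $Z$ with
$$
\|Z\|_F=1,\qquad\|Z\|_{(s)}\ge1/S\quad\text{for all }s.\tag{15}
$$
This follows from the sign argument of Bang (1951). Let $Z_s$ be the unit matrix that $\mathcal R_s$ maps to the matrix with all entries $1/\sqrt d$. Choose the signs in $Y=\sum_s\pm Z_s$ to maximize $\|Y\|_F$. Flipping one sign cannot increase this norm, so $\|Y\|_{(s)}\ge|\langle Y,Z_s\rangle|\ge1$. Since $\|Y\|_F\le S$, we may take $Z=Y/\|Y\|_F$.

Given $b>0$ and $0<\lambda\le1/(2S)$, put $G=b(Z+\lambda H)$. After replacing $H$ by $-H$ if necessary, the triangle inequality gives
$$
\|G\|\ge b\lambda\kappa,\qquad\|G\|_F\le2b\kappa,\qquad\frac b{2S}\le\|G\|_{(s)}\le2b.\tag{16}
$$

Third, let
$$
\psi(t)=\int_0^t\min\{1,\max\{0,x/\Delta+3/2\}\}\,dx .
$$
Then $\psi(0)=0$, $\inf\psi=-\Delta$, $\psi'=1$ on $[-\Delta/2,\infty)$, and $\psi'$ is $(1/\Delta)$-Lipschitz.

Part (a) fits an objective to a trajectory generated by constant gradients, as in Drori and Shamir (2020) and Jiang et al. (2024).

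**Proof of Theorem 4(a).** Here $\rho=\hat\sigma=\sqrt{L\Delta/K}$. Take $b=\rho/4$ and $\lambda=\sqrt{1-\beta}/(48S^3)$, and run the algorithm with $G_k=G$ for all $k$. Then $M_k=(1-\theta^k)G$, and $X_k-X_{k+1}$ is a positive multiple of
$$
U_k=\frac1{\sqrt d}\,\mathcal R_{s_k}^{-1}\big(\mathcal R_{s_k}(G)/\tilde D_k\big),
$$
where $\tilde D_k=D_k$ for SOAP and $\tilde D_k=|\mathcal R_{s_k}(G)|$ for SPlus. In both cases, entrywise,
$$
\sqrt{1-\beta}\,|\mathcal R_{s_k}(G)|\le\tilde D_k\le\sum_t|\mathcal R_t(G)|+\rho/\sqrt d .
$$

The right inequality gives $\|\tilde D_k\|_1/\sqrt d\le6Sb$. By the Cauchy–Schwarz inequality and (16),
$$
\langle G,U_k\rangle\ge\frac{\|G\|_{(s_k)}^2}{6Sb}\ge\frac b{24S^3}.
$$
The left inequality gives $b\lambda|\langle H,U_k\rangle|\le b\lambda/\sqrt{1-\beta}=b/(48S^3)$. Hence $b\langle Z,U_k\rangle\ge\frac12\langle G,U_k\rangle>0$. So the numbers $y_k=-\langle Z,X_k\rangle$ increase, and
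$$
\langle G,X_{k+1}-X_k\rangle\ge-2b(y_{k+1}-y_k).\tag{17}
$$

Define a function $u$ by $u(0)=0$ and
$$
u'(y)=\min\Big\{\frac L2\operatorname{dist}\big(y,\{y_1,\dots,y_K\}\big),\,2b\Big\}.
$$
On $[y_k,y_{k+1}]$, the graph of $u'$ falls below $2b$ only within two triangles, each of area $4b^2/L$. Thus $u(y_{k+1})-u(y_k)\ge2b(y_{k+1}-y_k)-8b^2/L$.

Let $f_0(X)=\langle G,X\rangle+u(-\langle Z,X\rangle)$ and $f=\psi\circ f_0$. By (17), $f_0(X_k)\ge-8Kb^2/L=-\Delta/2$. Since $u'(y_k)=0$, we get $\nabla f(X_k)=G$ for all $k\le K$. So the trajectory above is the true trajectory on $f$.

The initial gap of $f$ is at most $\Delta$. The gradient of $f_0$ is $(L/2)$-Lipschitz, and its Frobenius norm is at most $4b\kappa=\kappa\rho$. Therefore $\nabla f$ is Lipschitz with constant $L/2+\kappa^2\rho^2/\Delta\le L$. Finally, $\|G\|\ge b\lambda\kappa$ is the stated bound. ∎

**Remark 2.** Let $m=n\ge2$, and let the family consist of three copies of the identity, so that $\kappa=n$. Take $H=ne_1e_1^\top$ and $Z=\operatorname{diag}(0,W)/\sqrt{n-1}$, where $W$ is the orthogonal discrete cosine matrix of order $n-1$. The entries of $W$ are bounded by $\sqrt{2/(n-1)}$, so $\|Z\|_{(s)}\ge(n-1)/(\sqrt2\,n)\ge1/3$ and (15) holds.

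Both $GG^\top$ and $G^\top G$ are then diagonal. Suppose that the original SOAP or SPlus starts from identity rotations and zero preconditioners, and that its eigensolver returns the identity on diagonal input. Then it never leaves the standard basis, and part (a) applies with $\kappa=n$. The tie-breaking rule matters here, because these matrices have repeated eigenvalues.

Part (b) uses skewed noise to reverse the sign update, as in Karimireddy et al. (2019). Letting a reversed direction offset the progress made in other directions also appears in Kim and Fan (2026).

**Proof of Theorem 4(b).** Put
$$
w=\Big\lceil\frac{\log(160S)}{1-\theta}\Big\rceil,\qquad q=\frac1{20Sw},\qquad\lambda=\frac1{10S},\qquad b=\frac12\min\Big\{\sigma\sqrt q,\frac{\sqrt{L\Delta}}\kappa\Big\}.
$$
Let $f(X)=\psi(\langle G,X\rangle)$ and $G_k=\nabla f(X_k)+2b(\chi_k/q-1)Z$, where the $\chi_k$ are independent Bernoulli variables with mean $q$. By (16), Assumptions 1–3 hold. As long as all true gradients have equaled $G$,
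$$
M_k=b(1-\theta^k)\big(\lambda H-(1-2v_k)Z\big),\qquad v_k=\frac{1-\theta}{q(1-\theta^k)}\sum_{t\le k}\theta^{k-t}\chi_t .
$$

Write $X_{k+1}=X_k-\eta\sqrt d\,U_k$. Then $|\langle A,U_k\rangle|\le\|A\|_{(s_k)}$ for every $A$. Call step $k$ *good* if $v_k\le1/4$, and *bad* otherwise. At a good step, $z=1-2v_k\ge1/2$ and
$$
\langle\lambda H-zZ,U_k\rangle=\|\lambda H-zZ\|_{(s_k)}\ge z/S-\lambda .
$$
Hence $-\langle Z,U_k\rangle\ge1/S-4\lambda$, and $-\langle G,U_k\rangle\ge b(1/S-5\lambda)=b/(2S)$. At any step, $-\langle G,U_k\rangle\ge-2b$. So if at most $k/(5S)$ of the first $k$ steps are bad for every $k$, induction gives $\langle G,X_k\rangle\ge0$ and $\nabla f(X_k)=G$ for all $k$.

The sample means of the $\chi_t$ form a reverse martingale. By Doob's inequality, with probability at least $1/2$ we have $\sum_{t\le k}\chi_t\le2qk$ for all $k$. We work on this event and count the bad steps $j\le k$.

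At most $2qwk=k/(10S)$ steps have some $\chi_t=1$ with $j-w<t\le j$. Also, $v_j>0$ forces $j\ge1/(2q)\ge1/(1-\theta)$, and then $1-\theta^j\ge1/2$. The sum of $v_j$ over the remaining steps is therefore at most
$$
\frac{2(1-\theta)}q\cdot2qk\cdot\frac{\theta^w}{1-\theta}=4k\theta^w\le\frac k{40S}.
$$
So at most $k/(10S)$ of the remaining steps are bad, as required.

It follows that $\mathbb E\|\nabla f(X_k)\|\ge b\lambda\kappa/2$. Since $q\ge(1-\theta)/(40S\log(160S))$, this proves the claim. ∎

**Proof of Theorem 4(c).** Use the Frobenius norm, and let $A=H/\kappa_F$. Then $\|A\|_F=1$ and $\|A\|_{(s)}\le1/\kappa_F$. Put $g=\rho\,(\kappa_F\sqrt{1-\beta}/8)^{1/2}\ge\rho$. For large $K$, we have $\hat\sigma=\sigma$ and $g\le\min\{\sigma/2,\sqrt{L\Delta}\}$. Take $f(X)=\psi(g\langle A,X\rangle)$ with additive noise $\pm\sigma A$, where the signs are independent and fair. Assumptions 1–3 hold.

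First consider the run on the linear function $g\langle A,X\rangle$ with the same noise. There $M_k=\mu_kA$ for scalars $\mu_k$ with $\mathbb E|\mu_k|\le g+\sigma\sqrt a\le2g$. Also $D_k\ge\frac\sigma2\sqrt{1-\beta}\,|\mathcal R_{s_k}(A)|$. Hence
$$
\mathbb E\sum_{k=1}^Kg\,|\langle A,X_{k+1}-X_k\rangle|\le\frac{4K\eta\sqrt d\,g^2}{\kappa_F\,\sigma\sqrt{1-\beta}}=\frac\Delta4 ,
$$
where we used $K\eta\sqrt d/\sigma=\Delta/(2\rho^2)$. By Markov's inequality, the sum is at most $\Delta/2$ with probability at least $1/2$. On this event the run on $f$ coincides with the linear run, and every gradient has norm $g$. Thus
$$
\mathbb E\|\nabla f(X_k)\|_F\ge g/2\ge\tfrac16(1-\beta)^{1/4}\sqrt{\kappa_F}\,\rho ,
$$
which is the stated bound. ∎
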